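\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\Pr}[1]{\mathbb{P}\left\{#1\right\}}
\def \R {\mathbb{R}}
\def \Z {\mathbb{Z}}
\def \TT {\mathcal{T}}
\def \RR {\mathcal{R}}
\def \e {\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Superregular Random Walks on Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a random walk regular if changing one step changes the probability of the sequence of steps by at most a constant factor. No independence, Markov property or stationarity is assumed. Motivated by differential privacy, Boedihardjo, Strohmer and Vershynin showed that such a walk on the line can spend $n$ steps within polylogarithmic distance of the origin. We ask what happens when the steps do not commute. We prove that a finitely generated group carries regular walks that visit only polylogarithmically many elements if and only if it is finite-by-nilpotent. For every finitely generated group of real matrices, we show that the slowest possible growth of the logarithm of the norm is $O(\log^2 n)$, or $n^{1/2-o(1)}$, or linear, and we determine which case occurs. Along the way we extend Kesten's theorem on non-amenable groups and Furstenberg's theorem on matrix products to all regular walks.
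\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

In their work on private synthetic data, Boedihardjo, Strohmer and Vershynin \cite{BSV} needed real random variables $Z_1,\ldots,Z_n$ with two competing properties. The joint density had to be $e^{-V}$ with $V$ Lipschitz in the $\ell^1$ norm, so that no $Z_t$ can be pinned down even by someone who knows all the others. And the partial sums had to be tiny. Their {\em superregular random walk} achieves both, with
\begin{equation} \label{eq: BSV}
\E \max_{t \le n} |Z_1+\cdots+Z_t| = O(\log^2 n),
\end{equation}
see \cite[Theorem~3.1 and Remark~3.3]{BSV}.

That construction is linear, but the two properties make sense on any group $G$ with a finite generating set $S$. Let us call a random sequence of steps $Z \in S^n$ {\em $\e$-regular} if
$$
\Pr{Z=z} \le e^\e \, \Pr{Z=z'}
\quad \text{whenever $z$ and $z'$ differ in one step.}
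$$
Imagine an adversary who wants to hold the walk $X_t = Z_1 \cdots Z_t$ near the identity, and who may correlate the steps in any way that respects this inequality. {\em On which groups can the adversary do as well as on the line, and how far must the walk travel on the others?}

The answer cannot be read off the Cayley graph. The integers and the infinite dihedral group have the same Cayley graph. We will see that a regular walk can stay within distance $O(\log^2 n)$ on the former, and must reach distance $n^{1/2-o(1)}$ on the latter.

\subsection{The groups that behave like the line}

Our first main result, Theorem~\ref{thm: range}, holds for every finitely generated group $G$ and every $\e>0$. It says that there are $\e$-regular walks on $G$ that visit only $\log^{O(1)} n$ elements in $n$ steps {\em if and only if $G$ is finite-by-nilpotent}, that is, has a finite normal subgroup with nilpotent quotient. On every infinite group of this kind,
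$$
\inf_Z \E \max_{t \le n} |X_t| \asymp \log^2 n,
$$
where $|\cdot|$ is the word length and the infimum is over $\e$-regular steps. Thus \eqref{eq: BSV} holds on all nilpotent groups, with an exponent that does not depend on the nilpotency class.

\subsection{Kesten's and Furstenberg's theorems without independence}

At the other extreme, the adversary cannot even slow the walk to a sublinear rate. If $G$ is non-amenable, Theorem~\ref{thm: Kesten} shows that {\em every} regular walk satisfies
$$
\sup_{g \in G} \Pr{X_n = g} \le 2e^{-cn}
$$
and escapes at linear speed, however large $\e$ is. Likewise, by Theorem~\ref{thm: Furstenberg}, every regular product of matrices grows exponentially under Furstenberg's condition that there be no invariant measure on the projective space.

\subsection{A trichotomy for matrix products}

Between the two extremes there is a diffusive regime. It appears whenever $G$ acts on a Euclidean space by rigid motions that fix no point and no direction (Theorem~\ref{thm: diffusive}). For the norms of matrix products, these three regimes are the only ones. Our second main result, Theorem~\ref{thm: trichotomy}, states that for every finite symmetric set $S \subset GL_d(\R)$ containing the identity, the quantity
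$$
\inf_Z \E \max_{t \le n} \, \log \max \big( \|X_t\|, \|X_t^{-1}\| \big)
$$
is $O(\log^2 n)$, or $n^{1/2-o(1)}$, or of order $n$. The case is determined by the irreducible factors of $\R^d$ and does not depend on $\e$. For example, the group generated by $\operatorname{diag}(2,1/2)$ is in the first case. Adding the matrix that swaps the coordinates moves it to the second, and $SL_2(\Z)$ is in the third.

\subsection{Private steering and erased steps}

To build a confined walk, we let a differentially private observer estimate its position, and we bias the next steps toward the identity using only that estimate. Privacy of the observer turns into regularity of the walk.

To prove that a walk must travel, we erase a sparse set of steps and reveal the rest. An entropy count shows that at most levels of sparsity the erased steps are nearly independent. Regularity keeps each of them random, and this lets us use results about independent steps.

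\subsection{Comparison to existing work}

To our knowledge, superregular walks have not been studied outside the commutative setting. Our observer is a noncommutative version of the binary tree mechanism \cite{DNPR,CSS}, combined with the Lipschitz extension technique from private graph analysis \cite{KNRS}. Bairaktari, Dahl and Larsen \cite{BDL} and Harrison and Leeman \cite{HL} recently proved that $\log^2 n$ is the optimal maximal error of continual counting under pure differential privacy. Proposition~\ref{prop: sharp}, which shows that our construction is sharp, is an adaptation of their idea to bounded steps.

Kesten \cite{Kesten} and Furstenberg \cite{Furstenberg} proved their theorems for i.i.d.\ steps. Exponential growth of matrix products was later obtained for stationary Markov chains \cite{Virtser}, for stationary sequences under a non-determinism condition \cite{Ledrappier}, for non-stationary Markov chains \cite{Goldsheid}, and for independent matrices with varying laws \cite{GK}. Each of these results assumes stationarity or a Markov structure, and ours assumes neither. On the other hand, we need a finite alphabet, and we prove no law of large numbers like that of \cite{GK}. The use of the representation on $L^2(\R^d)$ is borrowed from \cite{Furstenberg,Virtser,Goldsheid}.

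Regularity is a uniform version of the finite energy condition of percolation theory \cite{NS}. Doron, Moshkovitz, Oh and Zuckerman \cite{DMOZ} show that a walk on a lossless expander accumulates entropy if each step is unpredictable given the {\em past}. Such a one-sided assumption would not suffice for our results (Remark~\ref{rem: one-sided}). Our entropy count is a quantitative form of Han's inequality \cite{Han}, and the principle that random conditioning weakens dependence is familiar from \cite{Montanari,RT}.

\subsection{The architecture of the paper}

Section~\ref{s: background} collects definitions and standard facts. In Section~\ref{s: nilpotent} we construct a {\em superregular walk on a nilpotent group}. Sections~\ref{s: ballistic} and~\ref{s: diffusive} contain the {\em linear} and the {\em diffusive} lower bounds. In Section~\ref{s: range} we identify the groups that admit a {\em polylogarithmic range}. Section~\ref{s: examples} proves the {\em trichotomy for matrices} and exhibits a solvable group on which every regular walk has linear speed.

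\section{Background and Notation} \label{s: background}

Positive constants $C,c$ may depend on $G$, $S$, $\e$ and the other fixed data of a statement. They never depend on $n$ or on the law of the steps, and $o(1)$ terms are uniform over that law.

\subsection{Regular words}

Let $S$ be a finite alphabet with at least two letters, and let $\rho_H$ be the Hamming distance.

\begin{definition}[Regularity]
A random word $Z \in S^n$ is $\e$-regular if $\Pr{Z=z} = e^{-V(z)}$, where $|V(z)-V(z')| \le \e \rho_H(z,z')$ for all $z,z' \in S^n$.
\end{definition}

We write $Z_A = (Z_t)_{t \in A}$, and throughout the paper
$$
p = e^{-\e}/|S|.
$$

\begin{lemma}[Conditioning] \label{lem: conditioning}
Let $Z$ be $\e$-regular and let $A,B \subset [n]$ be disjoint. Conditionally on $Z_B$, the word $Z_A$ is $\e$-regular, and it takes each value with probability at least $p^{|A|}$.
\end{lemma}

\begin{proof}
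For the first claim, sum the defining inequality over the letters outside $A \cup B$. For the second, compare with the most likely value, whose probability is at least $|S|^{-|A|}$.
\end{proof}

\subsection{Entropy}

We denote Shannon entropy by $H$ and relative entropy by $\KL$. For disjoint $E,B \subset [n]$, the {\em total correlation} is
$$
\TC(E \mid B) = \sum_{t \in E} H(Z_t \mid Z_B) - H(Z_E \mid Z_B).
$$
It equals the expected relative entropy of the conditional law of $Z_E$ given $Z_B$ with respect to the product of its marginals. We will use Pinsker's inequality $|Q(A)-\Pi(A)|^2 \le \KL(Q \,\|\, \Pi)/2$, and the fact that
\begin{equation} \label{eq: KL support}
\KL(Q \,\|\, \Pi) \ge -\log \Pi(A) \quad \text{if } Q(A)=1.
\end{equation}

\subsection{Groups}

For a group $G$, the alphabet $S$ is always a finite symmetric generating set containing the identity. The word length is $|g|$, and $B_m$ is the ball of radius $m$. An {\em $\e$-regular walk} is the sequence $X_0=1$, $X_t = Z_1 \cdots Z_t$, where $Z$ is $\e$-regular.

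The lower central series is $\gamma_1 G = G$, $\gamma_{j+1} G = [\gamma_j G, G]$. We use the following standard facts, see \cite{Robinson,Bass}. A finitely generated nilpotent group has a finite torsion subgroup, a torsion-free subgroup of finite index, and polynomial growth. If it is infinite, it maps onto $\Z$. In a torsion-free nilpotent group, $g^m=h^m$ with $m \ge 1$ implies $g=h$. By Baer's theorem, if the $k$-th term of the upper central series of $G$ has finite index, then $\gamma_{k+1}G$ is finite. Finally, by Gromov's theorem in the form of \cite{vdDW}, if $G$ has no nilpotent subgroup of finite index, then $|B_m|/m^a \to \infty$ for every $a$.

\section{A superregular random walk on a nilpotent group} \label{s: nilpotent}

\begin{theorem}[A superregular walk] \label{thm: nilpotent}
Let $N$ be a nilpotent quotient of $G$, and let $|g|_N$ be the word length of the image of $g$ in $N$. For every $\e>0$ and $n \ge 2$ there is a random word $Z \in S^n$ such that:
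\begin{enumerate}[(i)]
\item (Regularity): $Z$ is $\e$-regular.
\item (Boundedness): $\max_{t \le n} |X_t|_N \le C \log^2 n$ with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

\subsection{Heuristics}

Suppose we aim to keep the walk within distance about $R$ of the identity. Changing one letter then multiplies the product of a block of letters by a conjugate of a short element. This conjugate may be long in the word metric. But nilpotent groups have natural coordinates in which the ball of radius $R$ has size $1$, and in these coordinates the conjugate has size only $1/R$. So we can publish the products over all dyadic blocks with noise $\log(n)/R$, and recover the position from $\log n$ of them with error $\log^2(n)/R$. For $R$ a large multiple of $\log^2 n$, this is accurate enough for steering.

\subsection{Coordinates}

Dividing $N$ by its torsion subgroup changes lengths by a bounded amount. So we may assume that $N$ is nontrivial and torsion-free, of class $k$. The letters with $s=s^{-1}$ are then trivial in $N$, and the others come in pairs $s_1^{\pm1},\ldots,s_r^{\pm1}$. Let $F$ be the free nilpotent group of class $k$ on $s_1,\ldots,s_r$. Until the end of Section~\ref{s: boundedness} we multiply letters and measure lengths in $F$, reading the letters with $s=s^{-1}$ as the identity. This is enough, because $N$ is a quotient of $F$.

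Let $\TT$ be the algebra of real polynomials in noncommuting variables $x_1,\ldots,x_r$, modulo the monomials of degree greater than $k$. By Magnus' theorem \cite[Chapter~5]{MKS}, the map $s_i \mapsto 1+x_i$ embeds $F$ into $\TT$, with integer coefficients, and $\gamma_j F$ consists of the elements with no terms of degrees $1,\ldots,j-1$. Given $R \ge 2$, define
$$
\Big\| \sum_w a_w w \Big\| = \sum_w |a_w| \, R^{-\deg w},
$$
where $w$ runs over the monomials. This norm is submultiplicative, and it identifies $\TT$ with the space $\ell^1$ of dimension $d_0=\dim \TT$. Since $s_i^{-1} = 1-x_i+x_i^2-\cdots$, we have
\begin{equation} \label{eq: letters}
\|s-1\| \le 2/R \quad (s \in S),
\qquad
\|g\| \le e^{2|g|/R} \quad (g \in F).
\end{equation}
The converse estimate is classical, cf.\ \cite{Bass}; we recall the argument.

\begin{lemma}[Small norm implies short length] \label{lem: ball-box}
There is $\eta \in (0,1)$, depending only on $r$ and $k$, such that every $g \in F$ with $\|g-1\| \le \eta$ satisfies $|g| \le R$.
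\end{lemma}

\begin{proof}
Let $u \ge 1$ be an integer, and suppose that for each $i$ the coefficients of $g$ of degree $i$ are $O(u^i)$. We show that $|g|=O(u)$ for $g \in \gamma_j F$, by downward induction on $j$. The terms of degree $j$ embed $\gamma_j F/\gamma_{j+1}F$ into an integer lattice. So, modulo $\gamma_{j+1}F$, the element $g$ is a product of powers of the commutators $[s_{i_1},\ldots,s_{i_j}]$ with exponents $O(u^j)$. Each exponent is a sum of $O(1)$ products of $j$ integers of size $O(u)$, and
$$
[s_{i_1}^{m_1},\ldots,s_{i_j}^{m_j}] \equiv [s_{i_1},\ldots,s_{i_j}]^{m_1 \cdots m_j} \pmod{\gamma_{j+1}F}.
$$
Hence $g=hg'$ with $|h|=O(u)$ and $g' \in \gamma_{j+1}F$. By \eqref{eq: letters} with $2u$ in place of $R$, the coefficients of $g'=h^{-1}g$ of degree $i$ are again $O(u^i)$. This closes the induction.

If $\|g-1\| \le \eta$, the coefficients of degree $i \ge 1$ are at most $(\eta^{1/k}R)^i$ in absolute value. If $\eta^{1/k}R<1$, they vanish and $g=1$. Otherwise $|g|=O(\eta^{1/k}R)$, and we take $\eta$ small.
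\end{proof}

\subsection{Formal construction}

Fix an integer $b \ge 2$ with $|S|/(b-1) \le \e/2$, and set
$$
M = e^{4(b+1)}, \qquad L = \lceil \log_2 n \rceil + 1, \qquad R = C_1 L^2,
$$
where the large integer $C_1$ will be chosen last.

\subsubsection{The observer}

Write $g(z) \in \TT$ for the product of a word $z$. Call $z$ {\em tame} if every block of consecutive letters of $z$ has a product of norm at most $M$. For tame words $z,z'$ of equal length, \eqref{eq: letters} gives
$$
\|g(z)-g(z')\| = \Big\| \sum_t g(z_{<t}) \, (z_t-z'_t) \, g(z'_{>t}) \Big\| \le \frac{4M^2}{R} \, \rho_H(z,z').
$$
A real Lipschitz function extends from a subset to the whole metric space with the same constant. Extending each coordinate separately, we get a map $f$ from all words to $\TT$ that agrees with $g$ on tame words and is $\Lambda$-Lipschitz on words of each length, with $\Lambda = 4d_0M^2/R$.

At the end of each dyadic interval of times $I = (i2^j,(i+1)2^j] \subset (0,n]$, the observer publishes
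$$
Y_I = f(Z_I) + \xi_I.
$$
Here the $\xi_I \in \TT$ are independent, with density $\varphi(\xi)$ proportional to $e^{-\|\xi\|/\lambda}$, where $\lambda = 2L\Lambda/\e$. The binary expansion of $t$ splits $(0,t]$ into at most $L$ dyadic intervals. Let $\widehat X_t$ be the product of the corresponding $Y_I$, taken from left to right.

\subsubsection{The steering}

Split time into {\em epochs} of $bR$ steps; the last one may be incomplete. At the start $\tau$ of an epoch, choose a word $w \in S^R$ that minimizes $\|\widehat X_\tau \, g(w) - 1\|$, breaking ties by a fixed rule. For $i=1,\ldots,R$, draw the $i$-th group of $b$ letters of the epoch independently from the distribution $q_{w_i}$, where
$$
q_a = \frac1b \, \delta_a + \Big(1-\frac1b\Big) \operatorname{Unif}(S).
$$

\subsection{Regularity}

The joint density of the word and the published values is
$$
\prod_{t=1}^n q_{a_t(y)}(z_t) \cdot \prod_I \varphi \big( y_I - f(z_I) \big),
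$$
where the intended letter $a_t(y)$ depends on $y$ only. Change one letter of $z$. The first product changes by a factor of at most $1+|S|/(b-1) \le e^{\e/2}$. The letter lies in at most $L$ dyadic intervals, so the second product changes by a factor of at most $e^{L\Lambda/\lambda} = e^{\e/2}$. Integrating over $y$ proves (i).

\begin{remark}[Private feedback control]
The same computation applies to any online observer whose transcript is $\e_1$-differentially private, and to any steering rule that uses only the transcript and gives every letter probability at least $e^{-\e_2}$. The resulting word is $(\e_1+\e_2)$-regular. So all our lower bounds also limit what a private controller can achieve.
\end{remark}

\subsection{Boundedness} \label{s: boundedness}

Let $\theta = \eta/(3e^2)$.

\smallskip
{\em Step 1: the observer is accurate.}
For a fixed $t$, the sum of $\|\xi_I\|$ over the intervals used in $\widehat X_t$ is a sum of at most $d_0L$ independent exponential variables with mean $\lambda$. By Chernoff's bound, it exceeds
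$$
8d_0L\lambda = \frac{64 d_0^2 M^2}{\e C_1}
$$
with probability at most $2^{d_0L}e^{-4d_0L} \le (2n)^{-3}$. Assume that this happens for no $t$. If $Z_1,\ldots,Z_t$ is tame, expand the product $\widehat X_t$. Between any two noise factors stands the product of a block of consecutive letters, whose norm is at most $M$. Hence, for large $C_1$,
\begin{equation} \label{eq: observer}
\|\widehat X_t - X_t\| \le M \Big( \prod_I \big(1+M\|\xi_I\|\big) - 1 \Big) \le \theta.
\end{equation}

\smallskip
{\em Step 2: the steering is accurate.}
Condition on the past at the start of a complete epoch, and let $U$ be the product of its letters. Since $S$ is symmetric, the mean $m_a \in \TT$ of $q_a$ has constant term $1$, and its linear part is $1/b$ times that of $a$. So $m_a^b - a$ has no terms of degree less than two, and its norm is $O(R^{-2})$. Replacing the $R$ factors $m_{w_i}^b$ by $w_i$ one at a time and using \eqref{eq: letters}, we get $\|\E U - g(w)\| = O(1/R)$.

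Changing one of the $bR$ letters moves $U$ by at most $4e^{2b}/R$. For large $C_1$, the bounded differences inequality, applied to each coordinate, now gives
\begin{equation} \label{eq: steering}
\|U-g(w)\| \le \theta
\end{equation}
with probability at least $1-2d_0e^{-cR}$. Thus \eqref{eq: steering} holds in all complete epochs with probability at least $1-1/(2n)$.

\smallskip
{\em Step 3: induction.}
Work on the events of Steps 1 and 2. Suppose that all epochs up to and including the one that starts at time $\tau$ start in the ball of radius $R$. Then the walk stays in the ball of radius $(b+1)R$ until that epoch ends. By \eqref{eq: letters} the word so far is tame, so \eqref{eq: observer} holds at time $\tau$. Some $w^* \in S^R$ satisfies $X_\tau g(w^*)=1$, and the product of every word in $S^R$ has norm at most $e^2$. So the minimizer $w$ satisfies $\|X_\tau g(w)-1\| \le 2e^2\theta$. If the epoch is complete, \eqref{eq: steering} yields
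$$
\|X_\tau U - 1\| \le 3e^2\theta = \eta.
$$
By Lemma~\ref{lem: ball-box}, the next epoch also starts in the ball of radius $R$. Therefore $|X_t| \le (b+1)R$ for all $t$, which proves Theorem~\ref{thm: nilpotent}. \qed

\subsection{Can the exponent be lowered?}

It cannot. Following \cite{BDL,HL}, we show that a more confined walk would betray the location of a planted jump.

\begin{proposition}[Sharpness] \label{prop: sharp}
If there is a surjective homomorphism $\phi: G \to \Z$, then for large $n$ every $\e$-regular walk satisfies $\E \max_{t \le n} |\phi(X_t)| \ge c\log^2 n$.
\end{proposition}

\begin{proof}
Let $x_t=\phi(X_t)$, $J = \lfloor \frac12 \log_8 n \rfloor$ and $m = \lfloor J/(16\log(1/p)) \rfloor$. Suppose that $\E\max_t|x_t| \le 10^{-4}mJ$. Arrange the first $m8^J$ times into an $8$-ary tree of intervals whose leaves have length $m$, and put $M(I)=\max_{t \in I}x_t$. Among the children $I_1,\ldots,I_8$ of each interval, {\em mark} the two neighbors for which $|M(I_{i+1})-M(I_i)|$ is largest, taking the first such pair in case of a tie. {\em Flag} a leaf if the path to it enters a marked child at least $J/2$ times. By Hoeffding's inequality, every word flags at most a fraction $e^{-J/8}$ of the leaves.

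Let $B$ be a uniformly random leaf. The spread $\omega(I)=\max_i M(I_i)-\min_i M(I_i)$ is at most $8M(I)-\sum_i M(I_i)$. Summing over the ancestors of $B$ and telescoping, we get $\E\sum_I \omega(I) \le 16\E\max_t|x_t|$. Call an ancestor {\em good} if $\omega(I)<m/10$ and $B$ lies in one of $I_2,\ldots,I_7$. The expected number of ancestors that are not good is at most $(0.016+0.25)J \le J/3$. So at least half are good with probability at least $1/3$.

In that case take a letter $s$ with $\phi(s) \ne 0$, and overwrite $B$ with $s^m$ or $s^{-m}$, whichever shifts the rest of the path by at least $m$. In each good ancestor, one of the two differences involving the child that contains $B$ becomes at least $0.45m$, while those not involving it stay below $0.1m$. So the new word flags $B$. By Lemma~\ref{lem: conditioning}, the word $Z$ itself flags $B$ with probability at least $p^m/3 \ge e^{-J/16}/3$. This exceeds $e^{-J/8}$ for large $n$, a contradiction.
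\end{proof}

\section{A linear lower bound} \label{s: ballistic}

\subsection{A master bound}

We now show how to transfer exponential bounds from independent letters to regular words. The first lemma says that the total correlation of $k$ erased letters cannot be proportional to $k$ over too wide a range of $k$.

\begin{lemma}[Erasing letters] \label{lem: Han}
For an arbitrary random word in $S^n$, let $T_k$ be the average of $\TC(E \mid E^c)$ over the sets $E$ of size $k$. Then
$$
\sum_{k=2}^n \frac{T_k}{k(k-1)} \le \log|S|.
$$
\end{lemma}

\begin{proof}
Let $H_k$ be the average of $H(Z_E \mid Z_{E^c})$ over $|E|=k$. By the chain rule, the average of $H(Z_t \mid Z_{E^c})$ over such $E$ and $t \in E$ is $H_k-H_{k-1}$. So $T_k=(k-1)H_k-kH_{k-1}$. The $k$-th term of the sum is therefore $H_k/k-H_{k-1}/(k-1)$, and the sum is at most $H_n/n \le \log|S|$.
\end{proof}

Call a distribution on $S$ {\em spread} if all its weights are at least $p/2$.

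\begin{proposition}[A master bound] \label{prop: master}
For every $\kappa>0$ there is $c=c(\kappa,\e,|S|)>0$ with the following property. Suppose that $A \subset S^n$ satisfies
$$
\Pi(A) \le e^{cn-\kappa k}
$$
for every $k$ and every product measure $\Pi$ with $k$ spread factors. Then every $\e$-regular word satisfies $\Pr{Z \in A} \le 2e^{-cn}$.
\end{proposition}

\begin{proof}
Put $\delta=|S|^{-2/\kappa}$ and $c=\min(\kappa\delta/4, \, p^2\delta/8)$. We may assume that $A$ is nonempty. Let $P$ be the law of $Z$, let $Q=P(\,\cdot \mid A)$, and let
$$
u=\KL(Q\,\|\,P)=-\log P(A).
$$
In this proof, expectations and total correlations refer to $Q$.

\smallskip
{\em Step 1: most erased letters stay spread.}
Fix $E \subset [n]$. For $t \in E$, let $q_t$ be the conditional law of $Z_t$ given $Z_{E^c}$ under $Q$. Apply the chain rule to $\KL(Q\,\|\,P)$, revealing first $Z_{E^c}$ and then the letters in $E$ one by one. Next average out the earlier letters in $E$, using the joint convexity of relative entropy. This gives
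$$
u \ge \sum_{t \in E} \E \KL(q_t \,\|\, p_t),
$$
where $p_t$ is a mixture of conditional laws of $Z_t$ under $P$. By Lemma~\ref{lem: conditioning}, all weights of $p_t$ are at least $p$. If $q_t$ is not spread, Pinsker's inequality gives $\KL(q_t\,\|\,p_t) \ge p^2/2$. So the expected number of such $t$ is at most $2u/p^2$.

\smallskip
{\em Step 2: the erased letters are strongly dependent.}
Given $Z_{E^c}$, let $\Pi$ be the product of the $q_t$, $t \in E$, and of the point masses at the revealed letters. The conditional law of $Z$ under $Q$ is carried by $A$. So \eqref{eq: KL support}, the assumption and Step 1 give
$$
\TC(E \mid E^c) \ge \kappa \big( |E|-k_0 \big),
\quad \text{where } k_0=\frac{2u}{p^2}+\frac{\delta n}{4}.
$$

\smallskip
{\em Step 3: counting.}
Let $k_1=\max(2,\lceil 2k_0 \rceil)$. Then $T_k \ge \kappa k/2$ for $k_1 \le k \le n$, and Lemma~\ref{lem: Han} yields $\frac{\kappa}{2}\log(n/k_1) \le \log|S|$. Hence $2k_0+2 \ge k_1 \ge \delta n$. This means that $u \ge p^2\delta n/8-p^2/2 \ge cn-\log 2$.
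\end{proof}

We will verify the assumption through a spectral gap. Let $\pi_s$, $s \in S$, be unitary operators such that
\begin{equation} \label{eq: gap}
\max_{s,s'} \|\pi_s f-\pi_{s'}f\| \ge \gamma\|f\| \quad \text{for all } f.
\end{equation}
For any distribution $q$ on $S$ we have
$$
\Big\| \sum_s q(s)\pi_s f \Big\|^2 = \|f\|^2-\frac12\sum_{s,s'}q(s)q(s')\|\pi_s f-\pi_{s'}f\|^2.
$$
So the averaged operator is always a contraction, and
\begin{equation} \label{eq: contraction}
\Big\| \sum_s q(s)\pi_s \Big\| \le e^{-\kappa} \quad \text{if $q$ is spread, where } \kappa=p^2\gamma^2/8.
\end{equation}

\subsection{Non-amenable groups}

\begin{theorem}[Kesten's theorem for regular walks] \label{thm: Kesten}
Let $G$ be non-amenable and $\e>0$. There is $c>0$ such that every $\e$-regular walk satisfies
$$
\Pr{X_n \in F} \le 2e^{-cn} \quad \text{for every } F \subset G \text{ with } |F| \le e^{cn}.
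$$
In particular, $|X_n| > cn/\log|S|$ with probability at least $1-2e^{-cn}$.
\end{theorem}

\begin{proof}
Non-amenability means that the left regular representation on $\ell^2(G)$ has no almost invariant vectors. Since $1 \in S$, this gives \eqref{eq: gap}. If $\Pi$ has $k$ spread factors, then \eqref{eq: contraction} yields $\Pi\{X_n=g\} = \langle \E\pi_{X_n}\delta_1,\delta_g \rangle \le e^{-\kappa k}$. Sum over $g \in F$ and apply Proposition~\ref{prop: master}. The last claim follows from $|B_m| \le |S|^m$.
\end{proof}

On an amenable group the conclusion already fails for the simple random walk \cite{Kesten}, so it characterizes non-amenability.

\begin{remark}[Conditioning on the past is not enough] \label{rem: one-sided}
On a free group with its standard generators, let the walk step toward the identity with probability $0.9$, and take a uniform letter otherwise. Given the past, every letter has probability at least $0.1/|S|$. Yet this walk stays within distance $O(\log n)$ with high probability.
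\end{remark}

\subsection{Products of matrices}

In the next theorem $S$ is an abstract alphabet, and the matrices may vary with time.

\begin{theorem}[Furstenberg's theorem for regular words] \label{thm: Furstenberg}
Let $\mathcal{K}$ be a compact set of families $(A_s)_{s \in S}$ of real $d \times d$ matrices with determinant $\pm1$. Assume that for no family in $\mathcal{K}$ is there a probability measure $\nu$ on the projective space whose images $A_s\nu$, $s \in S$, all coincide. Then for every $\e>0$ there is $c>0$ such that
$$
\Pr{\|A^1_{Z_1} \cdots A^n_{Z_n}\| \le e^{cn}} \le 2e^{-cn}
$$
for all families $A^1,\ldots,A^n \in \mathcal{K}$ and every $\e$-regular word $Z$.
\end{theorem}

\begin{proof}
Consider the unitary representation $\pi(g)f=f \circ g^{-1}$ on $L^2(\R^d)$. We claim that the operators $\pi(A_s)$ satisfy \eqref{eq: gap} with one $\gamma>0$ for all of $\mathcal{K}$. If not, take families $A^{(j)}$ and unit vectors $f_j$ for which the left side of \eqref{eq: gap} tends to zero. Let $\nu_j$ be the image of $|f_j|^2\,dx$ in the projective space. Then the total variation distances between the measures $A^{(j)}_s\nu_j$, $s \in S$, tend to zero. A subsequential limit of $(A^{(j)},\nu_j)$ contradicts the assumption.

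Let $f$ and $f'$ be the indicators of the centered Euclidean balls of radii $1$ and $e^u$. The number $\langle \pi(g)f,f' \rangle$ is nonnegative, and it equals $\|f\|^2$ when $\|g\| \le e^u$. So, if $\Pi$ has $k$ spread factors, Markov's inequality and \eqref{eq: contraction} give
$$
\Pi\big\{ \|A^1_{Z_1} \cdots A^n_{Z_n}\| \le e^u \big\} \le e^{-\kappa k}\,\frac{\|f'\|}{\|f\|} = e^{du/2-\kappa k}.
$$
Take $u$ to be a small multiple of $n$ and apply Proposition~\ref{prop: master}.
\end{proof}

\section{A diffusive lower bound} \label{s: diffusive}

Call an action of $G$ by isometries of the Euclidean space $\R^d$ {\em rotating} if it has no fixed point and its linear parts have no common nonzero fixed vector. The basic example is the infinite dihedral group $D_\infty$, generated by two reflections of the line.

\begin{theorem}[Rotations force diffusion] \label{thm: diffusive}
Consider a rotating action of $G$, and let $\e>0$ and $0<\beta<1/2$. Then every $\e$-regular walk satisfies
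$$
\Pr{\max_{t \le n}\|X_t \cdot 0\| \le n^\beta} \le C\exp(-n^c).
$$
\end{theorem}

\begin{remark}[The exponent is optimal] \label{rem: iid}
For any isometric action on $\R^d$, the simple random walk satisfies $\E\max_t\|X_t \cdot 0\| \le C\sqrt n$. To see this, split $\R^d$ into the fixed vectors of the linear parts and their orthogonal complement. On the first summand, the average of the maps $s \in S$ is the identity, by symmetry. On the second, its linear part does not have eigenvalue $1$. So the averaged map fixes a point $v$. Then $X_t v$ is a martingale with bounded increments, and Doob's inequality applies.
\end{remark}

The idea of the proof is that every letter is a pivot: changing it turns the whole future path around the current position. If $k$ equally spaced pivots are independent, the pieces between them add up to $\sqrt k$ times their size. We will show that they are nearly independent at almost every scale.

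Rescale so that $\|s \cdot 0\| \le 1$ for $s \in S$, and let $\pi$ denote the linear part. Since the action is rotating, the linear map $(v,a) \mapsto \big(\pi(s)v-v+a\,(s \cdot 0)\big)_{s \in S}$ is injective on $\R^d \times \R$. Hence
\begin{equation} \label{eq: pivot}
c_0(1+\|v\|) \le \max_{s,s'}\|sv-s'v\| \le 2(1+\|v\|) \quad \text{for all } v \in \R^d.
\end{equation}
For an interval of times $I$ carrying the letters $z_1,\ldots,z_m$, put $y_i=z_1\cdots z_i \cdot 0$ for $0 \le i \le m$, and
$$
\Delta(I)=1+\|y_m\|, \qquad D(I)=1+\max_{i,j}\|y_i-y_j\|.
$$
Note that $D$ is monotone under inclusion of intervals.

\subsection{Two facts about pivots}

The first is a version of L\'evy's maximal inequality.

\begin{lemma}[Reflection] \label{lem: Levy}
If the letters in $I$ form an $\e$-regular word, then
$$
\Pr{\Delta(I) \ge c_1 r} \ge p\,\Pr{D(I) \ge r} \quad \text{for all } r>0.
$$
\end{lemma}

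\begin{proof}
Let $\tau$ be the first $i$ with $1+\|y_i\| \ge r/2$. It exists whenever $D(I) \ge r$. If $\tau=m$, then $\Delta(I) \ge r/2$. For $i<m$, fix all letters except $z_{i+1}$, and suppose that $\tau=i$; this event does not involve $z_{i+1}$. Put
$$
g=z_1\cdots z_i, \qquad v=z_{i+2}\cdots z_m \cdot 0, \qquad u=\max_s\|gsv\|.
$$
By \eqref{eq: pivot}, $c_0(1+\|v\|) \le 2u$. Also $\|y_i\| \le \|gv\|+\|v\| \le u+\|v\|$. So $r/2 \le (1+2/c_0)u$. The letter that attains $u$ has conditional probability at least $p$. Sum over $i$.
\end{proof}

\begin{lemma}[Independent pivots] \label{lem: independent}
Fix $g_1,\ldots,g_k \in G$. Let $\zeta_1,\ldots,\zeta_k$ be independent letters, each taking every value with probability at least $p$. Then, with probability at least $c$, the point $y=\zeta_1g_1\cdots\zeta_kg_k \cdot 0$ satisfies
$$
\|y\|^2 \ge c\sum_{i=1}^k (1+\|g_i \cdot 0\|)^2.
$$
Here $c$ does not depend on $k$ or on the $g_i$.
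\end{lemma}

\begin{proof}
Let $v_i=\E[g_i\zeta_{i+1}\cdots\zeta_kg_k \cdot 0]$ and $\sigma^2=\sum_i(1+\|v_i\|)^2$. Isometries are affine, so $v_i=g_i\E[\zeta_{i+1}v_{i+1}]$ for $i<k$, and $v_k=g_k \cdot 0$. Thus $\|g_i \cdot 0\| \le \|v_i\|+1+\|v_{i+1}\|$ for $i<k$, and the sum in the lemma is at most $4\sigma^2$.

For the same reason, the $i$-th increment of the martingale $\E[y \mid \zeta_1,\ldots,\zeta_i]$ has norm $\|\zeta_iv_i-\E\zeta_iv_i\|$. By \eqref{eq: pivot}, this is at most $2(1+\|v_i\|)$, and its mean square is at least $p^2c_0^2(1+\|v_i\|)^2$. Orthogonality of the increments, and Azuma's inequality in each coordinate, give
$$
\E\|y\|^2 \ge \|\E y\|^2+c\sigma^2, \qquad \E\|y\|^4 \le C\big(\|\E y\|^2+\sigma^2\big)^2.
$$
Now apply the Paley--Zygmund inequality to $\|y\|^2$.
\end{proof}

\subsection{One scale}

Let $k=\lfloor\sqrt{\log n}\rfloor$. A {\em window} is an interval $W \subset [n]$ of length $km$ for some $m$. It splits into $k$ consecutive {\em children} $W_1,\ldots,W_k$ of length $m$. Call $W$ {\em slow} if
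$$
D(W) < k^\beta \, \Gamma, \quad \text{where } \Gamma=\Big(\prod_{i=1}^k D(W_i)\Big)^{1/k}.
$$
Let $t_i$ be the first time in $W_i$. Put $E=\{t_1,\ldots,t_k\}$ and $B=\{t \in [n]: t \not\equiv t_1 \bmod m\}$.

\begin{lemma}[Slow windows need dependence] \label{lem: slow}
For every $\e$-regular word and every window,
$$
\Pr{W \text{ is slow}} \le o(1)+\sqrt{\TC(E \mid B)/2} \quad \text{as } n \to \infty.
$$
\end{lemma}

\begin{proof}
Let $W_i'=W_i\setminus\{t_i\}$, so that $D(W_i) \le D(W_i')+1 \le 2D(W_i')$.

\smallskip
{\em Step 1: many children are wide.}
Suppose that $W$ is slow. The numbers $\log(D(W_i)/\Gamma)$ sum to zero, and each is at most $\frac12\log k$. So, for large $n$, at least $k/\log k$ of them are at least $-1$. Let $r$ be the largest power of two not exceeding $\max(1,\Gamma/6)$. Then $1 \le r \le n$, and
\begin{equation} \label{eq: wide}
D(W) \le 12k^\beta r, \qquad \#\{i: D(W_i') \ge r\} \ge k/\log k.
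\end{equation}

\smallskip
{\em Step 2: many children have distant endpoints.}
Fix $r$. Let $a_i$ and $b_i$ be the indicators of $D(W_i') \ge r$ and $\Delta(W_i') \ge c_1r$. Checking four cases, we see that $e^{pa_i/4-b_i} \le 1+(pa_i-b_i)/2$. By Lemmas~\ref{lem: conditioning} and~\ref{lem: Levy}, the right side has conditional mean at most $1$ given the earlier children. Hence $\E\exp\sum_i(pa_i/4-b_i) \le 1$, and
$$
\Pr{\sum_i a_i \ge \frac{k}{\log k}, \ \sum_i b_i < \frac{pk}{8\log k}} \le \exp\Big(-\frac{pk}{8\log k}\Big).
$$
This remains $o(1)$ after a union bound over the powers of two $r \in [1,n]$.

Let $K=\lceil pk/(8\log k)\rceil$, and let $u$ be the $K$-th largest of the numbers $\Delta(W_i')$. By \eqref{eq: wide}, outside an event of probability $o(1)$, a slow window satisfies
\begin{equation} \label{eq: slow}
D(W) \le (12/c_1)\,k^\beta u.
\end{equation}

\smallskip
{\em Step 3: resampling the pivots.}
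Condition on $Z_B$. This fixes $u$ and all letters in $W$ except $Z_E$. Suppose first that the letters $Z_{t_i}$ are drawn independently from their conditional marginals. Split the children into $\lfloor\log k\rfloor$ consecutive runs, each containing at least $ck/\log^2k$ children with $\Delta(W_i') \ge u$. By Lemma~\ref{lem: independent}, each run, independently and with probability at least $c$, has endpoints at distance at least $cu\sqrt k/\log k$. For large $n$, one such run contradicts \eqref{eq: slow}, because $\beta<1/2$. So \eqref{eq: slow} has probability at most $(1-c)^{\lfloor\log k\rfloor}=o(1)$.

By Pinsker's and Jensen's inequalities, returning to the true conditional law of $Z_E$ and averaging over $Z_B$ adds at most $\sqrt{\TC(E \mid B)/2}$.
\end{proof}

\subsection{All scales}

\begin{proof}[Proof of Theorem~\ref{thm: diffusive}]
Define
$$
h_j(t)=H\big(Z_t \mid Z_s:\ s \not\equiv t \bmod k^j\big).
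$$
These numbers lie in $[0,\log|S|]$ and do not increase with $j$. Consider a window with $m=k^j$. Then $H(Z_{t_i} \mid Z_B)=h_j(t_i)$. Moreover, $B \cup \{t_1,\ldots,t_{i-1}\}$ contains no time congruent to $t_i$ modulo $k^{j+1}$. So the chain rule gives
\begin{equation} \label{eq: TC window}
\TC(E \mid B) \le \sum_{i=1}^k \big(h_j(t_i)-h_{j+1}(t_i)\big).
\end{equation}

Let $J$ be the largest integer with $k^J \le n/2$. Choose $a$ uniformly in $\{0,\ldots,k^J-1\}$, independently of $Z$, and split $(a,a+k^J]$ recursively into children. For $0 \le j<J$, let $\tau_j$ be the average of $\TC(E \mid B)$ over $a$ and over the resulting windows of length $k^{j+1}$. Each $t_i$ lies in $[1,2k^J]$ and takes any given value with probability at most $k^{-J}$. So \eqref{eq: TC window} telescopes to
$$
\sum_{j<J}\tau_j \le 2k\log|S|.
$$
Let $\psi$ be the fraction of slow windows, averaged over the $J$ levels. Since $J \asymp \log n/\log\log n$, Lemma~\ref{lem: slow} and Jensen's inequality give
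$$
\E\psi \le o(1)+\sqrt{k\log|S|/J}=o(1).
$$

The difference between $\log D(W)$ and the mean of $\log D(W_i)$ is always nonnegative, and it is at least $\beta\log k$ if $W$ is not slow. Summing over the levels, we get
$$
\log D([n]) \ge (1-\psi)J\beta\log k=(1-\psi)(1-o(1))\,\beta\log n.
$$
As $\beta<1/2$ was arbitrary, $\Pr{D([n]) \le n^{\beta'}}=o(1)$ for every $\beta'<1/2$.

It remains to improve the probability. Choose $\beta' \in (\beta,1/2)$ and $\theta \in (\beta/\beta',1)$, and cut the word into blocks of length $m=\lceil n^\theta\rceil$. For large $n$, the event in the theorem forces $D(I) \le m^{\beta'}$ for every block $I$. By Lemma~\ref{lem: conditioning} and what we just proved, each block does this with conditional probability at most $1/2$ given the earlier blocks. The resulting bound is $2^{-\lfloor n/m\rfloor}$.
\end{proof}

\section{The range of a walk on a general group} \label{s: range}

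Let $\RR_n=\#\{X_0,\ldots,X_n\}$ be the size of the range of the walk. We show that a polylogarithmic range forces polynomial growth, and then use Theorem~\ref{thm: diffusive} to sort out the groups of polynomial growth.

\subsection{Growth}

\begin{proposition}[Range versus growth] \label{prop: growth}
For every $\e$-regular walk and $1 \le m \le n$,
$$
\E\RR_n \ge \tfrac12\min\big(|B_m|^{1/2},\ p^m\lfloor n/m\rfloor\big).
$$
\end{proposition}

\begin{proof}
Let $K=2\E\RR_n$, and assume that $K^2<|B_m|$. Cut the word into $\lfloor n/m\rfloor$ blocks $(a,a+m]$. Call a block {\em separating} if the sets $\{X_t: t \le a\}$ and $\{X_t: t \ge a+m\}$ are disjoint. Different separating blocks start at different points, so their number is at most $\RR_n$.

The sets $F_-=\{X_a^{-1}X_t: t \le a\}$ and $F_+=\{X_{a+m}^{-1}X_t: t \ge a+m\}$ are determined by the letters outside the block. By Markov's inequality, both have at most $K$ elements with probability at least $1/2$. In that case some $g \in B_m$ lies outside $F_-F_+^{-1}$. If the product of the block is $g$, the block is separating. By Lemma~\ref{lem: conditioning}, each block is therefore separating with probability at least $p^m/2$.
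\end{proof}

\subsection{Groups of polynomial growth}

\begin{lemma}[Finding a rotation] \label{lem: algebra}
If $G$ has a nilpotent subgroup of finite index but is not finite-by-nilpotent, then $G$ has a rotating action.
\end{lemma}

\begin{proof}
Choose a torsion-free nilpotent normal subgroup $N$ of finite index, of class $k$. Conjugation defines a representation $\pi$ of the finite group $G/N$ on $V=(N/\gamma_2N)\otimes\R$. Equip $V$ with an invariant inner product.

Suppose that $\pi$ is trivial. Commutators give an equivariant map of $V^{\otimes j}$ onto $(\gamma_jN/\gamma_{j+1}N)\otimes\R$, so $G$ acts trivially on that space too. Let $N_j$ be the preimage in $N$ of the torsion subgroup of $N/\gamma_jN$. Then $G$ fixes the image of $\gamma_jN$ in the torsion-free nilpotent group $N/N_{j+1}$ pointwise. By uniqueness of roots, it also fixes $N_j/N_{j+1}$ pointwise. Since $N_1=N$ and $N_{k+1}$ is trivial, $N$ lies in the $k$-th term of the upper central series of $G$. By Baer's theorem $\gamma_{k+1}G$ is finite, contrary to the assumption.

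So $\pi$ is nontrivial. As $G/N$ is finite, $H^2(G/N,V)=0$. By the inflation--restriction sequence, the equivariant homomorphism $N \to V$ therefore extends to a cocycle $b:G \to V$. The formula $gv=\pi(g)v+b(g)$ defines an isometric action in which $N$ acts by translations that span $V$. Its projection onto the orthogonal complement of the fixed vectors of $\pi$ is a rotating action.
\end{proof}

\subsection{The classification}

\begin{theorem}[Superregular walks on a general group] \label{thm: range}
Let $G$ be an infinite finitely generated group and $\e>0$. Let $R(n)=\inf\E\RR_n$, where the infimum is over all $\e$-regular walks. Then the following holds as $n \to \infty$.
\begin{enumerate}[(i)]
\item If $G$ is finite-by-nilpotent, then $R(n) \le \log^Cn$ and $\inf\E\max_{t \le n}|X_t| \asymp \log^2n$.
\item Otherwise $R(n)/\log^an \to \infty$ for every $a$. Moreover, $R(n) \ge n^{1/2-o(1)}$ if $G$ has polynomial growth, and $R(n) \ge n^c$ if $G$ has exponential growth.
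\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{thm: nilpotent} to a nilpotent quotient $N$ with finite kernel. Then $|g| \le |g|_N+C$, the exceptional event contributes $O(1)$ to both expectations, and $G$ has polynomial growth. This gives the upper bounds. Since $G$ maps onto $\Z$, Proposition~\ref{prop: sharp} gives the lower bound.

(ii) If $G$ has a nilpotent subgroup of finite index, combine Lemma~\ref{lem: algebra} with Theorem~\ref{thm: diffusive}: a path with bounded steps that reaches distance $n^\beta$ visits at least $cn^\beta$ points. In the remaining case, apply Proposition~\ref{prop: growth} with $m=\lfloor\log n/(2\log(1/p))\rfloor$. Then $p^m\lfloor n/m\rfloor \ge n^{1/2-o(1)}$. By Gromov's theorem, $|B_m|$ grows faster than any power of $\log n$, and it is at least $n^c$ if $G$ has exponential growth.
\end{proof}

\section{Examples and asymptotics} \label{s: examples}

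\subsection{Groups of matrices}

Let $G \subset GL_d(\R)$. Put
$$
\ell(g)=\log\max\big(\|g\|,\|g^{-1}\|\big), \qquad \Phi(n)=\inf\E\max_{t \le n}\ell(X_t),
$$
where the infimum is over all $\e$-regular walks. Fix a maximal chain of invariant subspaces of $\R^d$, and call its successive quotients the {\em factors}. We write $g|_U$ for the action of $g$ on a factor $U$; this action of $G$ is irreducible. Call $U$ {\em conformal} if the condition numbers of the maps $g|_U$ are bounded. Say that $U$ {\em has an invariant measure} if $G$ preserves a probability measure on the projective space of $U$. A conformal factor always has one, since the image of $G$ in $PGL(U)$ then has compact closure.

\begin{theorem}[A trichotomy] \label{thm: trichotomy}
For every $\e>0$, the following holds as $n \to \infty$.
\begin{enumerate}[(i)]
\item (Superregular): if all factors are conformal, then $\Phi(n) \le C\log^2n$.
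\item (Diffusive): if all factors have invariant measures but not all are conformal, then $n^{1/2-o(1)} \le \Phi(n) \le C\sqrt n$.
\item (Ballistic): if some factor has no invariant measure, then $\Phi(n) \asymp n$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Step 1: reduction to the factors.}
Let $\Lambda$ be the maximum of $\ell(X_t|_U)$ over all $t \le n$ and all factors. We claim that
\begin{equation} \label{eq: factors}
\Lambda \le \max_t\ell(X_t) \le C(\Lambda+\log n).
\end{equation}
In an orthonormal basis adapted to the chain, the matrices are block triangular. This gives the first inequality. For the second, write each letter as its block diagonal part plus the rest, and expand $X_t$. The terms with $d$ or more off-diagonal parts vanish, so at most $(n+1)^d$ terms remain. Each is a product of fewer than $d$ bounded matrices and at most $d$ block diagonal parts of matrices $X_a^{-1}X_b$. The latter have norm at most $e^{2\Lambda}$. The same argument applies to $X_t^{-1}$, which proves \eqref{eq: factors}.

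\smallskip
{\em Step 2: the extreme cases.}
On a conformal factor,
$$
\ell(g|_U) \le \big|\log|\det(g|_U)|\big|+C \le C(1+|g|_N),
$$
where $N$ is the abelianization of $G$. So (i) follows from Theorem~\ref{thm: nilpotent} and \eqref{eq: factors}.

If $U$ has no invariant measure, rescale the maps $g|_U$ to have determinant $\pm1$. The logarithm of the rescaled norm is at most $2\ell(g|_U)$. So Theorem~\ref{thm: Furstenberg} gives the lower bound in (iii). The upper bound is trivial.

\smallskip
{\em Step 3: a factor with an invariant measure.}
Let $\nu$ be an invariant measure for $U$. We describe $U$ by a classical argument of Furstenberg. Let $r$ be the least dimension of a subspace of positive measure. Distinct subspaces of dimension $r$ meet in a null set. So such a subspace of positive measure has a finite orbit $V_1,\ldots,V_k$, and this orbit spans $U$ by irreducibility. Write $gV_i=V_{gi}$.

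The restrictions $g:V_i \to V_{gi}$ have bounded condition numbers. Otherwise, for some $i$ and $j$, a sequence of such maps $V_i \to V_j$, normalized to have norm one, would converge to a singular map $h \ne 0$. The kernel of $h$ is $\nu$-null. So the restriction of $\nu$ to $V_j$ would be carried by the image of $h$, which contradicts the choice of $r$.

Let $e^{rJ(g,i)}$ be the factor by which $g$ multiplies volume on $V_i$. Then $J(gh,i)=J(g,hi)+J(h,i)$, and
$$
\log\|g|_U\|=\max_iJ(g,i)+O(1), \qquad \log\|(g|_U)^{-1}\|=-\min_iJ(g,i)+O(1).
$$
Hence the formula $(gv)_{gi}=v_i+J(g,i)$ defines an isometric action of $G$ on $\R^k$ with
\begin{equation} \label{eq: action}
\ell(g|_U)=\|g \cdot 0\|_\infty+O(1).
\end{equation}

\smallskip
{\em Step 4: the diffusive case.}
The upper bound in (ii) follows from Remark~\ref{rem: iid}, \eqref{eq: action} and \eqref{eq: factors}. For the lower bound, take a factor that is not conformal, and project the action on $\R^k$ to the vectors with zero sum. The linear parts permute the coordinates transitively, so they fix no nonzero vector there. The projected action has no fixed point, because $\max_iJ(g,i)-\min_iJ(g,i)$ is unbounded. So it is rotating, and Theorem~\ref{thm: diffusive} completes the proof.
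\end{proof}

\subsection{Lamplighter groups}

For general groups, distance behaves differently from range. Recall that an element of the lamplighter group $\Z_2 \wr K$ consists of a position in $K$ and a finite set of lit lamps in $K$. This group is generated by the generators of $K$, which move the position, and by a letter that switches the lamp at the current position.

On $\Z_2 \wr \Z^3$, the simple random walk has linear speed \cite{KV}. In contrast, Theorem~\ref{thm: nilpotent} with $N=\Z^3$ gives a regular walk with $\E\max_t|X_t|=O(\log^6n)$, since with high probability all its lit lamps lie in a cube of side $O(\log^2n)$. In view of Theorem~\ref{thm: Kesten}, one might guess that every amenable group carries a regular walk of sublinear speed. This is false.

\begin{proposition}[A solvable group with linear speed]
Let $G=\Z_2 \wr (\Z_2 \wr D_\infty)$, and let $S$ consist of the identity, the two reflections and the two switches. For every $\e>0$ and large $n$, every $\e$-regular walk satisfies $\E|X_n| \ge cn$.
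\end{proposition}

\begin{proof}
Let $K$ be either $D_\infty$ or $\Z_2 \wr D_\infty$. In the quotient $\Z_2 \wr K$ of $G$, one letter $\sigma$ is the switch and the others lie in $K$. Let $\RR$ be the number of positions in $K$ visited before time $n$, and let $\mathcal{L}$ be the number of lamps lit at time $n$. We claim that
\begin{equation} \label{eq: lamps}
\Pr{\RR \ge r,\ \mathcal{L} \le cr} \le 2e^{-cr} \quad \text{for all } r \ge 1.
\end{equation}
Mark a step if it comes right after the first visit to a position and its letter is $1$ or $\sigma$. Each first visit is followed by a marked step with conditional probability at least $2p$. So the probability that $\RR \ge r$ and fewer than $pr$ steps are marked is at most $e^{-cr}$. Exchanging $1$ and $\sigma$ changes neither the positions nor the marks. Hence, given the set of marked steps and all other letters, the marked letters form an $\e$-regular word over $\{1,\sigma\}$. Each of them decides the final state of a different lamp, and lights it with probability at least $p$ given the earlier ones. This proves \eqref{eq: lamps}.

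Take $K=D_\infty$ first. By Theorem~\ref{thm: diffusive} and \eqref{eq: lamps}, an $\e$-regular word of length $m$ is trivial in $\Z_2 \wr D_\infty$ with probability at most $C\exp(-m^c)$. Every block of $Z$ is regular. So the expected number of pairs of times $i,j<n$ at which $X_i$ and $X_j$ agree in $\Z_2 \wr D_\infty$ is $O(n)$. By the Markov and Cauchy--Schwarz inequalities, the walk visits at least $cn$ elements of $\Z_2 \wr D_\infty$ with probability at least $1/2$. Now apply \eqref{eq: lamps} with $K=\Z_2 \wr D_\infty$.
\end{proof}

\begin{remark}[What remains open]
We do not know which groups carry regular walks with polylogarithmic word length, as opposed to polylogarithmic range. By the examples above, this class is strictly larger than the finite-by-nilpotent groups and strictly smaller than the amenable groups. We also do not know whether $n^{1/2-o(1)}$ can be replaced by $c\sqrt n$ in Theorem~\ref{thm: trichotomy}.
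\end{remark}

\end{document}
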